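# Product distribution learning with advice that has seen the data

Claude

*Autonomous unpublished manuscript*

## Abstract

Accurate advice about its mean vector lets one learn a balanced product distribution on $\{0,1\}^d$ from $o(d)$ samples. Existing guarantees require the advice to be independent of those samples. We ask what happens when the advisor may have read $m$ of them, and the learner does not know which. Up to logarithmic factors, the sample complexity of learning to total variation distance $\varepsilon$, with advice of unknown $\ell_1$ error $\lambda$, is the smaller of $d/\varepsilon^2$ and
$$\frac{\lambda^2}{\varepsilon^4}+\frac{\sqrt d}{\varepsilon^2}+\min\left\{\frac{\sqrt{dm}}{\varepsilon},\ \frac{(dm)^{2/5}}{\varepsilon^{8/5}}+\frac{d^{1/4}m^{3/4}}{\varepsilon}\right\}.$$
We also determine the complexity for advice that is already close in total variation, which can be polynomially larger. One linear-time algorithm attains both bounds. The lower bounds show that reading $m$ samples can do as much harm as replacing them is known to do in Gaussian mean testing.

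## 1 Introduction

A learner that receives a previously trained model as advice can save data, because checking a model is cheaper than building one. For product distributions on $\{0,1\}^d$, learning to total variation (TV) distance $\varepsilon$ takes $\Theta(d/\varepsilon^2)$ samples, while identity testing takes $\Theta(\sqrt d/\varepsilon^2)$ [CDKS17, DP17]. Bhattacharyya, Choo, George John and Gouleakis [BCGG25b], following their work on Gaussians [BCGG25a], turn this gap into an algorithm with predictions. It receives a guess $q$ for a mean vector $p$ whose entries are bounded away from $0$ and $1$. It is correct for every $q$, and its sample size is sublinear in $d$ when $\|p-q\|_1$ is polynomially smaller than $\varepsilon\sqrt d$.

Here "every $q$" means every $q$ fixed before the samples are drawn. But advice comes from related datasets, and related datasets often share records. The same concern arises for contaminated benchmarks (see, e.g., [WLGJ26]). Description-length bounds from adaptive data analysis [DFH+15] give no saving in this setting, since one sample already carries $d$ bits.

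We therefore ask: *how much is advice worth if it may have seen $m$ of the learner's samples?* All samples remain genuine and independent. Only the advice depends on them.

The answer involves two rates:
$$N(\varepsilon)=\frac{\sqrt d}{\varepsilon^2}+\min\left\{\frac{\sqrt{dm}}{\varepsilon},\ \frac{(dm)^{2/5}}{\varepsilon^{8/5}}+\frac{d^{1/4}m^{3/4}}{\varepsilon}\right\},\qquad 
N'(\varepsilon)=\frac{\sqrt d}{\varepsilon^2}+\min\left\{\frac{\sqrt{dm}}{\varepsilon},\ \frac{(dm^2)^{1/3}}{\varepsilon^{4/3}}\right\}.$$
Consider learners that are correct against every such advisor. Theorems 3.1 and 4.1 show that the optimal sample size is $\tilde\Theta(N+\lambda^2/\varepsilon^4)$ when the advice happens to have $\ell_1$ error at most $\lambda$. It is $\tilde\Theta(N')$ when the advice happens to have TV error at most a small constant times $\varepsilon$. Both bounds are capped at $d/\varepsilon^2$. For constant $\varepsilon$ they read as follows.

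| Samples read | Exact advice | Advice close in TV |
|---|---|---|
| $m\le d^{1/4}$ | $d^{1/2}$ | $d^{1/2}$ |
| $d^{1/4}\le m\le d^{3/7}$ | $(dm)^{2/5}$ | $(dm^2)^{1/3}$ |
| $d^{3/7}\le m\le d$ | $d^{1/4}m^{3/4}$ | $(dm^2)^{1/3}$ |

Thus a leak of $d^{1/4}$ samples is harmless, and exact advice remains useful whenever $m=o(d)$. Leaks also change which advice is best. At $m=\sqrt d$, advice that is completely wrong on $d^{0.3}$ coordinates costs $O(d^{5/8})$ samples, while advice that is itself an acceptable output can cost $\tilde\Omega(d^{2/3})$.

### 1.1 Technical Overview

The algorithm repairs the advice by soft thresholding, tests the result on new samples, and doubles the sample size after a rejection. This is the learn-then-test method of [ADK15], and without leaks its analysis is routine. The difficulty is that the advisor may have read some of the test samples. Two situations give the intuition.

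1. **The advisor leans toward what it read.** The usual statistic estimates $\|p-q\|_2^2$. Moving $q$ a distance $\varepsilon$ toward the mean of the leaked samples biases it by about $-\varepsilon\sqrt{dm}/n$. This cancels the signal $\varepsilon^2$ unless $n\gtrsim\sqrt{dm}/\varepsilon$. However, it also makes the coordinates look correlated along the direction from $q$ to the empirical mean, and a second statistic detects that.

2. **The advisor removes the correlation.** Under a nearly flat prior, $p$ is a draw from the posterior given the data. Suppose $q$ is obtained from $p$ by a Markov step that preserves the posterior. Then $q$ and the data have the same joint law as $p$ and the data, so every test is fooled. Our lower bounds approximate a long step of this kind using few reads. The main construction reads one batch to estimate a gradient. It then reads a second batch to remove variance from the $m$ directions in which the first batch added some.

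The closest earlier work is by Canonne, Hopkins, Li, Liu and Narayanan [CHL+23], on Gaussian mean testing with *corrupted* samples. At corruption rate $m/n$, their bound for oblivious adversaries becomes $N$ (for $m\le d$), and their bound for adaptive adversaries becomes $N'$ (for $m\le\varepsilon^2d$). Our first two statistics adapt their sum-and-variance tester, and Lemma 4.3(b) is close in spirit to their oblivious lower bound. There are two main differences.

- Their lower bounds let the adversary manufacture samples, so they do not apply to an advisor. We reach the same rates with untouched data.
- Their optimal oblivious tester needs an inefficient filter, and they give low-degree evidence that inefficiency is unavoidable. Against leaks, the same rate is attained in linear time.

Our constructions also borrow covariance correction from stochastic-gradient sampling [MCF15, DNR23], the aim of preserving a posterior with few reads from [MA14], and Fourier matching from lower bounds for estimating a null distribution [CJ10].

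## 2 Preliminaries

Write $\mathrm{Ber}(p)$ for the product distribution with mean $p$. It is *$\tau$-balanced* if $p\in[\tau,1-\tau]^d$. Unmarked norms are Euclidean or operator norms. Throughout, $m\ge1$ and $\varepsilon,\tau\in(0,1/2]$.

**Definition 2.1 (Advisor).** Let $x_1,x_2,\ldots$ be i.i.d. from $\mathrm{Ber}(p)$. An *$m$-advisor* is a randomized procedure that knows $p$, reads at most $m$ of the $x_i$ at adaptively chosen positions, and outputs $q\in[0,1]^d$.

**Definition 2.2 (Learner).** A learner receives $q,m,\varepsilon,\tau$, reads samples in order until it chooses to stop, and outputs $\hat p$. The following requirements range over all $\tau$-balanced $p$ and all $m$-advisors.

- The learner is *sound* if $d_{TV}(\mathrm{Ber}(p),\mathrm{Ber}(\hat p))\le\varepsilon$ with probability at least $0.9$.
- It has *cost at most $n$* on a condition on $(p,q)$ if, with probability at least $0.9$, either the condition fails or it stops within $n$ samples.

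**Proposition 2.3** ([Kon25]; [BCGG25b, Section 2]). For $\tau$-balanced $p,q$,
$$\Omega(\min\{1,\|p-q\|\})\le d_{TV}(\mathrm{Ber}(p),\mathrm{Ber}(q))\le\|p-q\|/\sqrt\tau .$$

**Proposition 2.4** (Sub-Gaussian Chevet inequality [Ver18, Theorem 8.7.1]). Let $Z$ be an $m\times d$ matrix with independent centered entries in $[-1,1]$. For bounded $V\subset\mathbb R^d$ and $g\sim\mathcal N(0,I)$,
$$\mathbb E\sup_{v\in V}\|Zv\|=O\Big(\mathbb E\sup_{v\in V}\langle g,v\rangle+\sqrt m\,\sup_{v\in V}\|v\|\Big).$$

**Proposition 2.5** ([Ver18, Section 7.3]; [DMR18]).

(a) A standard Gaussian $a\times b$ matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-2e^{-t^2/2}$.

(b) If $\Sigma_1,\Sigma_2\succeq I/(2n)$, then $d_{TV}(\mathcal N(\mu_1,\Sigma_1),\mathcal N(\mu_2,\Sigma_2))=O(\sqrt n\|\mu_1-\mu_2\|+n\|\Sigma_1-\Sigma_2\|_F)$.

## 3 Algorithm

This section proves the upper bounds.

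**Theorem 3.1.** Let $\rho=\varepsilon\sqrt\tau$. The learner RepairAndVerify is sound, uses $O(d)$ arithmetic operations per sample, and never uses more than $O(d/\rho^2)$ samples. Its cost is

(a) $O\big(N(\rho)+\lambda^2\log(2d)/\rho^4\big)$ on the condition $\|p-q\|_1\le\lambda$, for every $\lambda\ge0$;

(b) $O\big(N'(\rho)\log(d/\rho)\big)$ on the condition $\|p-q\|\le\rho/2$.

We first show how to test a vector $q$ on a block of $n$ samples, when $q$ was computed by reading at most $m$ samples of the block. Let $\bar x$ be the block mean, and put $w=\bar x-q$ and $u_i=\langle x_i-\bar x,w\rangle$. Define
$$S=\|w\|^2-\frac1{n-1}\sum_j\bar x_j(1-\bar x_j),\qquad T=\sum_iu_i^2-n\sum_jw_j^2\,\bar x_j(1-\bar x_j).$$
Let $\mathrm{tm}(u)$ be the mean of the $u_i$ after deleting the $m$ largest and the $m$ smallest. All three statistics take $O(nd)$ time. We use three tests.

| Test $k$ | Accepts if | Sample threshold $n_k$ |
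|---|---|---|
| 1 | $S\le\rho^2/2$ | $\sqrt d/\rho^2+\sqrt{dm}/\rho$ |
| 2 | $S\le\rho^2/2$ and $T\le n^2\rho^4/(1000m)$ | $\sqrt d/\rho^2+(dm)^{2/5}/\rho^{8/5}+d^{1/4}m^{3/4}/\rho$ |
| 3 | $S+2\,\mathrm{tm}(u)\le\rho^2/2$ | $\sqrt d/\rho^2+(dm^2)^{1/3}\rho^{-4/3}\log(d/\rho)$ |

If $m>d$, set $n_2=n_3=\infty$ instead. In all cases $\min\{n_1,n_2\}=N(\rho)$ and $\min\{n_1,n_3\}\le N'(\rho)\log(d/\rho)$.

For the analysis, pad the reads to exactly $m$, and list the block with the read samples first, in order of reading. The listed samples are still i.i.d., and the statistics are symmetric. So we may assume that the read set is $L=[m]$. The samples in $U=[n]\setminus L$ are independent of the $\sigma$-field $\mathcal F$ generated by $q$ and $(x_i)_{i\in L}$. Put
$$z_i=x_i-p,\qquad v=p-q,\qquad r=\|v\|,\qquad b_i=\langle z_i,v\rangle,\qquad B^2=\sum_{i\in L}b_i^2 .$$
The quantity $B$ measures how closely $q$ was fitted to the leaked samples. The statistic $T$ estimates $B^2$ without knowing $L$.

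**Lemma 3.2.** Let $m\le d$, $n\ge2m$ and $K\ge1$. With probability $1-O(1/K)$,
$$B^2/8-O(K^4E)\le T\le3B^2+O(K^4E),\qquad\text{where } E=(m+\sqrt n)r^2+\frac d{\sqrt n}+\frac{m^2d}{n^2}.$$

*Proof.* Let $H=I-\frac1n\mathbf 1\mathbf 1^\top$. Split the column $(z_{ij})_{i\le n}$ as $a^j+e^j$, with the two parts supported on $L$ and $U$. Then $w_j=\omega_j+\xi_j$, where $\omega_j=v_j+\langle\mathbf 1,a^j\rangle/n$ and $\xi_j=\langle\mathbf 1,e^j\rangle/n$. We have
$$T=\sum_{j\ne l}\langle c_j,c_l\rangle,\qquad c_j=(\omega_j+\xi_j)\,H(a^j+e^j).$$
Given $\mathcal F$, the $c_j$ are independent. Let $\mu_j$ and $\Sigma_j$ be their conditional means and covariances, and put $\mu=\sum\mu_j$, $\Sigma=\sum\Sigma_j$ and $\Gamma=\sum\|\mu_j\|^2$. Then $\mathbb E[T\mid\mathcal F]=\|\mu\|^2-\Gamma$, and
$$\mathrm{Var}(T\mid\mathcal F)=4\sum_j(\mu-\mu_j)^\top\Sigma_j(\mu-\mu_j)+2\sum_{j\ne l}\mathrm{tr}(\Sigma_j\Sigma_l)\le8\|\Sigma\|(\|\mu\|^2+\Gamma)+2n\|\Sigma\|^2 .$$
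By Chebyshev's inequality and AM–GM, with probability at least $1-K^{-2}$,
$$\big|T-\|\mu\|^2\big|\le\tfrac12\|\mu\|^2+O\big(\Gamma+K^2\sqrt n\,\|\Sigma\|\big).\tag{1}$$

**The means.** Let $s_j=p_j(1-p_j)$. Since $\mathbb E[\xi_je^j]=s_j\mathbf 1_U/n$ and $H\mathbf 1=0$, we get $\mu_j=H(\omega_ja^j-s_j\mathbf 1_L/n)$. Hence
$$\mu=H(b_L+g),\qquad g=\frac1n\sum_j\big(\langle\mathbf 1,a^j\rangle a^j-s_j\mathbf 1_L\big),$$
where $b_L$ is $b$ with its entries outside $L$ set to zero. The summands of $g$ are independent and centered, so $\mathbb E\|g\|^2\le m^2d/n^2$.

Let $Z_L$ be the matrix with rows $z_i$, $i\in L$. By Markov's inequality and Proposition 2.4, with probability $1-O(1/K)$,
$$\|g\|\le Km\sqrt d/n,\qquad\|\omega\|\le r+K\sqrt{md}/n,\qquad\|Z_L\|\le K\sqrt d .$$
A vector $y$ supported on $L$ satisfies $\|y\|^2/2\le\|Hy\|^2\le\|y\|^2$. Therefore
$$B^2/4-K^2E\le\|\mu\|^2\le2B^2+2K^2E,\qquad\Gamma\le2m\|\omega\|^2+2md/n^2=O(K^2E).$$

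**The covariances.** Fix a unit vector $y$. We have $\mathbb E\xi_j^4\le3/n^2$ and $\mathbb E\langle Hy,e^j\rangle^4\le3$. Bounding the three random terms of $c_j$ separately gives
$$y^\top\Sigma_jy\le3\big(\omega_j^2+\langle Hy,a^j\rangle^2/n+3/n\big).$$
Summing over $j$ gives $\|\Sigma\|\le3(\|\omega\|^2+\|Z_L\|^2/n+3d/n)$, so $\sqrt n\|\Sigma\|=O(K^2E)$. Substitute these bounds in (1). ∎

**Lemma 3.3.** Let $n=Rn_k$, where $R$ exceeds a large constant. Outside an event of probability $O(R^{-1/4})$:

1. Test $k$ rejects if $r\ge\rho$.
2. Test $k$ accepts if $r\le\rho/2$, provided for $k=2$ that also $\|v\|_1\le\rho^2\sqrt{n/\log(100d)}$.

*Proof.* Put $K=R^{1/4}$ and $\bar r=\max\{r,\rho\}$. Here $o(1)$ tends to zero as $R\to\infty$, uniformly in all other parameters. Each estimate below fails with probability $O(1/K)$.

Expanding $S=\frac1{n(n-1)}\sum_{i\ne i'}\langle z_i+v,z_{i'}+v\rangle$ gives
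$$S=r^2+\frac2n\sum_ib_i+S_0,\qquad S_0=\frac1{n(n-1)}\sum_{i\ne i'}\langle z_i,z_{i'}\rangle .$$
We have $\mathbb ES_0^2=O(d/n^2)$, $\mathbb E[(\sum_Ub_i)^2\mid\mathcal F]\le nr^2$ and $n\ge R\sqrt d/\rho^2$. By Chebyshev's inequality, $S_0$ and $\frac1n\sum_Ub_i$ are both $o(\bar r^2)$. Thus
$$S=r^2+\frac2n\sum_{i\in L}b_i+o(\bar r^2).\tag{2}$$

**Test 1.** By Markov's inequality, $|\sum_Lb_i|\le r\|\sum_Lz_i\|\le Kr\sqrt{md}=o(n\bar r^2)$. So $S=r^2+o(\bar r^2)$, which gives both claims.

**Test 2.** Since $m\le d$, we have $n\ge Rm/\rho$. Hence
$$\frac{mE}{n^2\bar r^4}\le\frac{m^2}{n^2\rho^2}+\frac m{n^{3/2}\rho^2}+\frac{dm}{n^{5/2}\rho^4}+\frac{dm^3}{n^4\rho^4}\le4R^{-3/2},$$
and the error term in Lemma 3.2 is $o(n^2\bar r^4/m)$. Note also that $|\sum_Lb_i|\le\sqrt mB$.

Suppose that $r\ge\rho$ and $S\le\rho^2/2$. Then (2) forces $B\ge nr^2/(8\sqrt m)$. So $T\ge(1/512-o(1))\,n^2r^4/m$, and the test rejects.

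For the second claim, apply Proposition 2.4 to the fixed set of all vectors satisfying the two norm bounds. With Markov's inequality this gives $B=O(K(\rho^2\sqrt n+\rho\sqrt m))=o(n\rho^2/\sqrt m)$. Hence $S\le\rho^2/4+o(\rho^2)$ and $T\le o(n^2\rho^4/m)$, and the test accepts.

**Test 3.** Let $h_i=\langle z_i-\bar z,\bar z\rangle$. Then $\sum h_i=0$ and $u_i=h_i+b_i-\frac1n\sum_{i'}b_{i'}$, so
$$S+2\,\mathrm{tm}(u)=r^2+S_0+2\,\mathrm{tm}(h+b).$$
Given $\bar z$, the variables $z_{ij}-\bar z_j$ are centered and independent over $j$. Apply Hoeffding's inequality to each $h_i$ given $\bar z$, and to each $b_i$ with $i\in U$ given $\mathcal F$. Together with $\|\bar z\|\le K\sqrt{d/n}$, this bounds all entries of $h+b_U$ in absolute value by
$$M=(K\sqrt{d/n}+r)\sqrt{\log n}.$$
The vector $h+b$ differs from $h+b_U$ in at most $m$ entries, so every entry that survives trimming also lies in $[-M,M]$. Consequently
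$$|\mathrm{tm}(h+b)|\le\frac{|\sum_Ub_i|+4mM}{n-2m}=o(\bar r^2),$$
by the definition of $n_3$, the bound $m\le d$, and $\log n=O(\log R\cdot\log(d/\rho))$. Both claims follow. ∎

> **Algorithm 1: RepairAndVerify.** Let $C_0$ be a large constant. For $n=2,4,8,\ldots$:
>
> 1. Draw $n$ samples, and let $y$ be their mean.
> 2. If $n\ge100d/\rho^2$, return $y$ clipped to $[\tau,1-\tau]^d$.
> 3. Put $t=\sqrt{\log(100d)/n}$. Let $\hat q_j$ be the point of $[y_j-t,y_j+t]$ nearest to $q_j$, clipped to $[\tau,1-\tau]$.
> 4. Draw $n$ more samples. On these, apply to $\hat q$ every Test $k$ with $n\ge C_0n_k$. If any test accepts, return $\hat q$.

*Proof of Theorem 3.1.* The time bound and the worst-case sample bound are immediate.

**Correctness.** Define $\hat q$ for every round, whether or not the round is reached. It is computed with at most $m$ reads of that round's test block, so Lemma 3.3 applies. The exceptional probabilities sum to $\sum_{i\ge0}O((C_02^i)^{-1/4})\le0.01$. Outside these events, any accepted vector is within $\rho$ of $p$.

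In the last round, $\mathbb E\|y-p\|^2\le\rho^2/400$, so Step 2 errs by more than $\rho$ with probability at most $1/400$. Every output is $\tau$-balanced, so Proposition 2.3 gives soundness.

**Sample complexity.** In any fixed round, $\|y-p\|_\infty\le t$ with probability at least $0.99$. In that case $|\hat q_j-p_j|\le\min\{|q_j-p_j|,2t\}$ for all $j$.

For (a), this gives $\|\hat q-p\|_1\le\lambda$ and $\|\hat q-p\|^2\le2t\lambda$. Take the first round with $n\ge C_0\min\{n_1,n_2\}+64\lambda^2\log(100d)/\rho^4$. Both acceptance conditions of Lemma 3.3 hold there, so the learner stops by that round.

For (b), we get $\|\hat q-p\|\le\rho/2$. The learner stops by the first round with $n\ge C_0\min\{n_1,n_3\}$. ∎

## 4 Lower Bounds

**Theorem 4.1.** Let $\tau=1/4$, and let $\varepsilon$ be below a small constant. Every sound learner has cost

(a) $\Omega\big(\min\{d/\varepsilon^2,\ N(\varepsilon)/\sqrt{\log(d/\varepsilon)}\}\big)$ on the condition $q=p$;

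(b) $\tilde\Omega\big(\min\{d/\varepsilon^2,\ N(\varepsilon)+\lambda^2/\varepsilon^4\}\big)$ on the condition $\|p-q\|_1\le\lambda$;

(c) $\Omega_\kappa\big(\min\{d/\varepsilon^2,\ N'(\varepsilon)/\log(d/\varepsilon)\}\big)$ on the condition $\|p-q\|\le\kappa\varepsilon$, for each fixed $\kappa\in(0,1]$.

We construct the advisors for Gaussian data and then take signs. Let $\delta=C_1\varepsilon$ for a large constant $C_1$, and assume throughout that $n\le d/(2\delta^2)$. Put
$$\gamma=n\delta^2/d\le1/2,\qquad\Lambda=\log(d/\delta),\qquad\ell=10\sqrt{\log n}=O(\sqrt\Lambda).$$

Let $z_1,\ldots,z_n$ be i.i.d. $\mathcal N(0,I_d)$. An *attack* reads at most $m$ of them and outputs $v\in\mathbb R^d$. Attacks $v_0,v_1$ form a *$\kappa$-fooling pair* if:

1. the laws of $(z_i+v_0)_{i\le n}$ and $(z_i+v_1)_{i\le n}$ are within TV distance $0.1$;
2. $\|v_0\|\le\kappa\varepsilon$ with probability at least $0.99$;
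3. $\delta/100\le\|v_1\|\le100\delta$ with probability at least $0.9$.

**Lemma 4.2.** Let $\kappa\in[0,1]$. If a $\kappa$-fooling pair exists, then no sound learner has cost at most $n$ on $\|p-q\|\le\kappa\varepsilon$.

*Proof.* Draw $\theta_1,\ldots,\theta_d$ independently with density $2\cos^2(\pi t)$ on $[-1/2,1/2]$. The square root of this density has a derivative of $L^2$ norm $\pi$. By subadditivity of squared Hellinger distance, $d_{TV}(\theta,\theta-v)\le\pi\|v\|$ for every fixed $v$.

Let $\Phi$ be the normal distribution function, and set
$$p_j=\Phi(\theta_j),\qquad x_{ij}=\mathbf 1[\theta_j+z_{ij}>0],\qquad q_j=\Phi(\theta_j-v_j).$$
Then $p$ is $\frac14$-balanced, and given $p$ the $x_i$ are i.i.d. $\mathrm{Ber}(p)$. An $m$-advisor can produce $q$: it knows $\theta$, and on reading $x_i$ it draws $z_i$ from its conditional law.

The view $(q,x_1,\ldots,x_n)$ is a fixed function of $\theta-v$ and $(z_i+v)_i$. Since $\theta$ is independent of $(z,v)$, replacing $\theta-v$ by $\theta$ changes the law of the view by at most $\mathbb E\min\{1,\pi\|v\|\}$. For small $\varepsilon$, the views under $v_0$ and $v_1$ are therefore within TV distance $0.25$.

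If $\|v\|\le0.1$, then $q$ is $\frac14$-balanced and $0.3\|v\|\le\|p-q\|\le0.4\|v\|$. By Proposition 2.3, $d_{TV}(\mathrm{Ber}(p),\mathrm{Ber}(q))$ is at most $\varepsilon$ on the event in item 2. It exceeds $3\varepsilon$ on the event in item 3, if $C_1$ is large.

Suppose the learner exists. Consider the event that it stops within $n$ samples and its output is within TV distance $2\varepsilon$ of $\mathrm{Ber}(q)$. This has probability at least $0.79$ under $v_0$, and hence at least $0.54$ under $v_1$. So under $v_1$ the learner errs with probability at least $0.44$, a contradiction. ∎

Write $\tilde z_i=z_i-\bar z$ and $\tilde Z=(\tilde z_i)_i$. The mean $\bar z\sim\mathcal N(0,I/n)$ is independent of $\tilde Z$. The tuple $(z_i+v)_i$ carries the same information as $(\tilde Z,\bar z+v)$, so we check item 1 on this pair. We write $\bar z_J$ for the mean over a set $J$. A term $\mathcal N(0,\cdot)$ in a formula denotes fresh noise.

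For item 3 we use the following fact:
$$\text{if } v=y+\mathcal N(0,s^2I),\quad \delta^2\le s^2d\le2\delta^2,\quad \mathbb E\|y\|^2\le\delta^2,\quad\text{then } \Pr\big[\tfrac{\delta}{100}\le\|v\|\le100\delta\big]\ge0.98.\tag{3}$$
The upper tail is Markov's inequality. The lower tail follows from Anderson's inequality and $\Pr[\chi^2_d\le a^2d]\le(a\sqrt e)^d$.

Below, $c_0$ is a small constant and $c$ is a sufficiently small constant depending on it. Now $o(1)$ tends to zero with $c$, uniformly in $d,m,n,\delta$.

**Lemma 4.3.** A $0$-fooling pair exists in each of these cases:

(a) $n\le c_0\sqrt d/\delta^2$ or $n\le m$;

(b) $n\le c\min\{\sqrt{dm}/\delta,\ (dm)^{2/5}/\delta^{8/5}\}$.

*Proof.* Take $v_0=0$. Each $v_1$ below has law $\mathcal N(0,\delta^2I/d)$ or $\mathcal N(0,2\delta^2I/d)$, so item 3 follows from (3).

(a) In the first case, take $v_1=\mathcal N(0,\delta^2I/d)$. By Proposition 2.5(b), the TV distance is $O(n\delta^2/\sqrt d)=O(c_0)$. In the second case, $v_1=-\gamma\bar z+\mathcal N(0,(2\gamma-\gamma^2)I/n)$ gives TV distance zero.

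(b) We may assume that (a) fails, which forces $\sqrt n\le m<n$. Also $\gamma\le m/n$. Choose a uniformly random $m$-set $L$, and put
$$v_1=-\gamma\bar z_L+\mathcal N\big(0,(2\gamma/n-\gamma^2/m)I\big).$$
Given $L$, the $d$ coordinates are independent. In each one, $\sqrt n(\bar z+v_1)$ is standard normal and jointly Gaussian with the corresponding column of $\tilde Z$, which is standard on $\mathbf 1^\perp$. Their covariance vector is
$$a_L=-\gamma\sqrt n\,(\mathbf 1_L/m-\mathbf 1/n),\qquad\|a_L\|^2\le\gamma^2n/m\le1/2.$$
By Mehler's Hermite expansion, the one-coordinate likelihood ratios for $L$ and $L'$ have inner product $\sum_{k\ge0}\langle a_L,a_{L'}\rangle^k$. For independent $L,L'$, the $\chi^2$-divergence from the law under $v_0$ thus satisfies
$$1+\chi^2=\mathbb E(1-\langle a_L,a_{L'}\rangle)^{-d}\le\mathbb Ee^{2d|\langle a_L,a_{L'}\rangle|}=\mathbb Ee^{2\zeta|Y|},$$
where
$$Y=\frac{\sqrt n}m\Big(|L\cap L'|-\frac{m^2}n\Big),\qquad\zeta=\frac{n^{5/2}\delta^4}{dm}\le c^{5/2}.$$
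Hypergeometric exponential moments are at most binomial ones [Hoe63]. Since $\sqrt n/m\le1$, this gives $\mathbb Ee^{\pm Y}\le e$. By Jensen's inequality, $1+\chi^2\le(2e)^{2\zeta}=1+o(1)$. ∎

The term $d^{1/4}m^{3/4}$ needs a more accurate use of a random batch. Let $\phi$ be the normal density, $n\ge2$, $\alpha\in(0,1/4]$ and $\beta=\alpha/\ell$. Put
$$f(t)=\phi(t-\beta)-(1-\alpha)\phi(t),$$
and let $\nu$ be the probability density proportional to the positive part $f_+$. A *weighted batch* $(J,\eta)$ includes each $i\in[n]$ in $J$ independently with probability $\alpha$, and gives each member an independent weight $\eta_i\sim\nu$.

**Lemma 4.4.** A weighted batch satisfies $\mathbb E\sum_J\eta_i^2\le3\alpha n$ and $\mathbb E(\sum_J\eta_i-n\beta)^2\le4\alpha n$. For fixed vectors $u_1,\ldots,u_n$ and $s>0$, let
$$G=\sum_{i\in J}\eta_iu_i+\mathcal N\Big(0,\ s^2I-\sum_{i\in J}u_iu_i^\top\Big),$$
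with $G=0$ if this covariance is not positive semidefinite. Then
$$d_{TV}\Big(G,\ \mathcal N\big(\beta\textstyle\sum_iu_i,\ s^2I\big)\Big)\le\frac1n+\Pr\Big[\big\|\textstyle\sum_Ju_iu_i^\top\big\|+\max_i\|u_i\|^2>s^2\Big].$$

*Proof.* From $e^x\ge1+x$ we get $f(t)\ge\alpha\phi(t)(1/2+t/\ell)$. So the negative part satisfies
$$\int(1+t^2)f_-\le\frac\alpha\ell\int_{\ell/2}^\infty(t+t^3)\phi(t)\,dt\le\frac{\alpha}{n^{2}}.$$
Also $\int f=\alpha$, $\int tf=\beta$ and $\int t^2f=\alpha+\beta^2$. It follows that $\int t^2\nu\le3$ and $|\alpha\int t\nu-\beta|\le2\alpha/n^{2}$, which give the two moment bounds. It also follows that
$$d_{TV}\big((1-\alpha)\phi+\alpha\nu,\ \phi(\cdot-\beta)\big)\le n^{-2}.\tag{4}$$

Reveal the batch one index at a time. Let $\Sigma_k=s^2I-\sum_{i\in J,\,i\le k}u_iu_i^\top$, and
$$G_k=\sum_{i\in J,\,i\le k}\eta_iu_i+\beta\sum_{i>k}u_i+\mathcal N(0,\Sigma_k).$$
Freeze this sequence at the first $k<n$ with $\Sigma_k\not\succeq u_{k+1}u_{k+1}^\top$.

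Condition on the first $k$ indices, and suppose the sequence is not frozen. Split $\mathcal N(0,\Sigma_k)$ into a standard normal multiple of $u_{k+1}$ and an independent remainder. Then $G_k$ and $G_{k+1}$ differ only in the law of the coefficient of $u_{k+1}$, and the two laws are those in (4).

Summing over $k$ bounds the total change by $1/n$. The variable $G_0$ has the target law. The last variable is $G$ unless the sequence froze, and freezing implies the event in the statement. ∎

**Lemma 4.5.** A $0$-fooling pair exists if $n\le c\min\{\sqrt{dm},\ d^{1/4}m^{3/4}\}/(\delta\sqrt\Lambda)$.

*Proof.* Assume that Lemma 4.3(a) does not apply. Then $n>m\ge(c_0/c)^{4/3}\Lambda$. Since $\log n\le2\Lambda$, both $1/n$ and $ne^{-\Omega(m)}$ are $o(1)$. Set
$$\alpha=\frac m{4n},\qquad\sigma=\frac\gamma{n\beta}=\frac{4\gamma\ell}m,\qquad s^2=\frac{200\ell^2}m\ge\frac1n.$$
The bound on $n$ gives
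$$n\sigma^2(m+d)\le n^2s^2\sigma^2(m+d)=O\Big(\frac{\ell^4n^4\delta^4(m+d)}{d^2m^3}\Big)=o(1),\qquad\sigma^2md=o(\delta^2).\tag{5}$$

**The attack.** Take $v_0=0$, and compute $v_1$ as follows.

1. Read a weighted batch $(J,\eta)$. Put
$$M=\sigma\sum_J\eta_i(\bar z_J-z_i),\qquad A=\sigma^2\sum_J(z_i-\bar z_J)(z_i-\bar z_J)^\top.$$
Let $\Pi$ be the orthogonal projection onto the range of $A$.
2. Read an independent weighted batch. Use it to run Lemma 4.4 inside the range of $\Pi$, with variance $s^2$, with $u_i=\Pi z_i/(n\beta)$ for $i\notin J$, and with $u_i=0$ for $i\in J$. Add $\frac1n\sum_J\Pi z_i$ to the result, and call the sum $g$.
3. Put $y=nAg+\mathcal N\big(0,\ A-(n+n^2s^2)A^2\big)$ and $h=M-\gamma\bar z_J-y$.
4. Output $v_1=\dfrac h{1+\gamma}+\mathcal N\Big(0,\ \dfrac{1-(1+\gamma)^{-2}}nI\Big)$.

Abort with output $0$ if a batch has size outside $[m/8,m/2]$ (checked before reading it), or if the covariance in Step 3 is not positive semidefinite. At most $m$ vectors are read.

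**Idealizing Step 2.** Given $J$ and $(z_i)_{i\in J}$, the vectors $\Pi z_i$ with $i\notin J$ are independent standard Gaussians in dimension at most $m/2$. By Proposition 2.5(a) with $t=\sqrt m$, the exceptional event of Lemma 4.4 has probability $o(1)$. So at a TV cost of $o(1)$ in the joint law, we may take $g=\Pi\bar z+\mathcal N(0,s^2\Pi)$.

**A good event.** Put $D=\bar z_J-\bar z$. The objects $A,\Pi,M,D$ are functions of $(\tilde Z,J,\eta)$, and
$$\sigma^2\sum_J\tilde z_i\tilde z_i^\top=A+\sigma^2|J|DD^\top.\tag{6}$$
Any fixed set of rows of $\tilde Z$ is distributed as a contraction times a standard Gaussian matrix of the same size. So with probability $1-o(1)$ we have $m/8\le|J|\le m/2$, and both $\|\sum_J\tilde z_i\tilde z_i^\top\|$ and $\max_i\|\tilde z_i\|^2$ are at most $5(m+d)$. On this event, (5) and (6) give
$$(n+n^2s^2)\|A\|=o(1),\qquad m\|D\|^2=O(m+d).$$
In particular, Step 3 does not abort.

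**Indistinguishability.** Condition on $(\tilde Z,J,\eta)$ in the good event. Then $(\bar z,y)$ is a centered Gaussian vector with
$$\mathrm{Cov}(\bar z)=I/n,\qquad\mathrm{Cov}(y)=\mathrm{Cov}(y,\bar z)=A.$$
Hence $\bar z-y\sim\mathcal N(0,I/n-A)$, and
$$W:=(1+\gamma)\bar z+h=(\bar z-y)+M-\gamma D\ \sim\ \mathcal N(M-\gamma D,\ I/n-A).$$
For comparison, let $G$ be the variable of Lemma 4.4 for the batch $(J,\eta)$, the vectors $u_i=-\sigma\tilde z_i$, and variance $1/n$. By (6), its conditional law is
$$\mathcal N\Big(M-\sigma\big(\textstyle\sum_J\eta_i\big)D,\ \ I/n-A-\sigma^2|J|DD^\top\Big).$$
Since $\gamma=\sigma n\beta$, Proposition 2.5(b) bounds the TV distance between these two laws by
$$O\Big(\sqrt n\,\sigma\,\big|\textstyle\sum_J\eta_i-n\beta\big|\,\|D\|+n\sigma^2|J|\,\|D\|^2\Big).$$
Lemma 4.4 gives $\mathbb E|\sum_J\eta_i-n\beta|\le\sqrt m$. By (5), the expectation of the bound over the good event is $o(1)$.

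Finally, $\sum_i\tilde z_i=0$, and the good event excludes the exceptional event of Lemma 4.4 for $G$. Applying that lemma given $\tilde Z$ shows that $(\tilde Z,G)$ is within $o(1)$ of $(\tilde Z,\bar z)$. The same then holds for $(\tilde Z,W)$. The vector $\bar z+v_1$ is $W/(1+\gamma)$ plus the noise of Step 4, and this operation preserves $\mathcal N(0,I/n)$. This proves item 1.

**Size.** On the good event, each of $M$, $\gamma\bar z_J$ and $y$ has second moment $O(\sigma^2md)=o(\delta^2)$. For $y$, this uses $\mathrm{Cov}(y)=A$. Since $\gamma\le1-(1+\gamma)^{-2}\le2\gamma$, item 3 follows from (3). ∎

In the last construction, the accurate advisor also uses what it has read.

**Lemma 4.6.** Fix $\kappa\in(0,1]$, and let $c$ be small in terms of $\kappa$. A $\kappa$-fooling pair exists if
$$n\le c\min\{\sqrt{dm}/\delta,\ (dm^2)^{1/3}/\delta^{4/3}\}/\Lambda.$$

*Proof.* Assume that Lemma 4.3(a) does not apply, so that $n>m\ge(c_0/c)^2$. Put $\alpha=m/(4n)$.

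**Two weight laws.** Fix a real even Schwartz function $k$ whose Fourier transform equals $1$ on $[-1,1]$. Redefine $\beta=c_1\alpha$ and $f=(1-\alpha)(k(\cdot-\beta)-k)$, where the constant $c_1$ is small enough that $\int(1+t^2)|f|\le\alpha/2$. Write $\Delta_t$ for a point mass at $t$, and set
$$\nu_0=(1-\alpha)\Delta_0+f_++b\Delta_a,\qquad\nu_1=(1-\alpha)\Delta_\beta+f_-+b\Delta_a,$$
where $b=\alpha-\int f_+\ge\alpha/2$ and $a=-b^{-1}\int tf_+\in[-1,1]$. Both are probability laws with mean zero and second moment $O(\alpha)$. They satisfy
$$\nu_0-\nu_1=(1-\alpha)\,(\Delta_0-k)*(\Delta_0-\Delta_\beta).$$
Let $\phi_\ell$ be the $\mathcal N(0,\ell^2)$ density and $\psi=\phi_\ell-k*\phi_\ell$. Its transform $\hat\psi(t)=(1-\hat k(t))e^{-\ell^2t^2/2}$ vanishes on $[-1,1]$. Therefore
$$d_{TV}(\nu_0*\phi_\ell,\ \nu_1*\phi_\ell)\le\|\psi\|_{L^1}=O\big(\|\hat\psi\|_{L^2}+\|\hat\psi'\|_{L^2}\big)=O(e^{-\ell^2/4})=O(n^{-2}).\tag{7}$$

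**The attacks.** For $e\in\{0,1\}$, draw independent weights with $\eta_i+e\beta\sim\nu_e$. Because of the large atoms, we can do this with $\eta_i=0$ outside a set $J$ that contains each index independently with probability $\alpha$. Abort unless $m/8\le|J|\le m/2$; aborting has probability $o(1)$. With $\sigma=\gamma/(n\beta)=O(\gamma/m)$, output
$$v_e=\sigma\sum_J\eta_i(z_i-\bar z_J)-e\gamma\bar z_J+\mathcal N\big(0,\ e(2\gamma-\gamma^2)I/n\big).$$
The first two terms have second moment $O(\gamma^2d/m)=O(c^2\delta^2)$. Markov's inequality and (3) give items 2 and 3.

**Indistinguishability.** The bound on $n$ gives $n\sigma^2d=O(c^3/\Lambda^3)$. Given $(\tilde Z,J,\eta)$, the vector $\bar z+v_e$ is Gaussian with covariance $I/n$ and mean
$$\sigma\sum_i\eta_i\tilde z_i-\sigma\Big(\sum_i(\eta_i+e\beta)\Big)(\bar z_J-\bar z).$$
The second term has expected norm $O(\sigma\sqrt m\sqrt{d/m})=o(n^{-1/2})$, so dropping it costs $o(1)$ in TV distance. Since $\sum\tilde z_i=0$, it remains to compare, for $e=0,1$ and given $\tilde Z$, the laws of
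$$\sigma\sum_i(\eta_i+e\beta)\tilde z_i+\mathcal N(0,I/n).$$
With probability $1-o(1)$, every $\|\tilde z_i\|^2$ is $O(d\Lambda)$, and hence $\ell^2\sigma^2\|\tilde z_i\|^2\le1/n$. For any one index $i$, we can then split off $\mathcal N(0,\ell^2)\,\sigma\tilde z_i$ from the noise. By (7), changing the law of the $i$th coefficient from $\nu_0$ to $\nu_1$ costs $O(n^{-2})$. Changing all $n$ coefficients in turn costs $o(1)$. ∎

*Proof of Theorem 4.1.* For (a), use $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$. Any $n$ below a small multiple of the stated bound then satisfies the hypothesis of Lemma 4.3 or Lemma 4.5, and Lemma 4.2 applies with $\kappa=0$. Part (c) follows in the same way from Lemmas 4.3(a) and 4.6.

For (b), we use the lower bound of [BCGG25b, Section 4]. For $\lambda\ge100\varepsilon$, learning a $\frac14$-balanced product distribution with probability $2/3$, given fixed advice of $\ell_1$ error at most $\lambda$, takes $\tilde\Omega(\min\{\lambda^2/\varepsilon^4,d/\varepsilon^2\})$ samples. A sound learner of cost $n$, cut off after $n$ samples, solves that problem with probability $0.8$. For $\lambda<100\varepsilon$, the term $\lambda^2/\varepsilon^4$ is $O(N(\varepsilon))$. Combining with (a) proves (b). ∎

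## 5 Conclusion

We have determined, up to logarithmic factors, the cost of learning a balanced product distribution from advice that has read $m$ of the samples. For exact advice, the upper and lower bounds differ by a factor of $O(\sqrt{\log(d/\varepsilon)})$. Whether this factor is needed remains open, as does the optimal dependence on $\tau$.

Our second test uses the independence of the coordinates to detect overfitted advice. It would be interesting to know whether conditional independence can play the same role in Bayesian networks.
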